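\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{natbib}

\newcommand{\real}{\mathbb{R}}
\newcommand{\integer}{\mathbb{Z}}
\newcommand{\ud}[1]{\underline{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\deff}{d_{\mathrm{eff}}}
\newcommand{\kh}{k_{\mathrm{h}}}
\newcommand{\Kh}{K_{\mathrm{h}}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\en}{\mathcal{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{\textsf{Hierarchically Compositional Kernels of Polylogarithmic Rank\\ Match Exact Gaussian Process Regression}}
\author{Claude}
\date{Autonomous unpublished manuscript}
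\maketitle

\begin{abstract}
We study the rank $r$ that the hierarchically compositional kernel of Chen, Avron, and Sindhwani needs in order to predict as well as its base kernel. Let the base kernel be Mat\'ern with smoothness $\nu<1$, such as $\exp(-\|x-x'\|_2)$, and let the domain have doubling dimension $m$. We construct a random tree with $r=(m\eps^{-1}\log n)^{O(m)}$ landmark points per node whose expected Bayes risk is at most $1+\eps$ times that of exact Gaussian process regression. The bound holds for every arrangement of $n$ training points and does not involve the ambient dimension. For fixed $m$ and $\eps$, training takes nearly linear time. If the ambient dimension is bounded, the same holds for every $\nu$. We also prove lower bounds for all linear predictors with hierarchical low-rank structure, on any tree. First, a rank of order $\eps^{-\Omega(m)}$ is necessary. Second, the threshold $\nu=1$ is sharp: for $\nu\ge1$, and for the Gaussian kernel, there are data of doubling dimension four on which any constant-factor guarantee requires rank $\Omega(n)$.
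\end{abstract}

\section{Introduction}
Kernel ridge regression and its Bayesian counterpart, Gaussian process (GP) regression, require the solution of a dense linear system with one unknown per training point. \citet{CAS} reduce the cost for $n$ points to $O(nr^2)$ by composing Nystr\"om approximations of rank $r$ along a partitioning tree. They report that the resulting kernel usually predicts better than other approximate kernels with the same $r$.

They also point out that matrix approximation is unlikely to explain this success. In high dimensions the off-diagonal blocks of a kernel matrix have nearly full rank, so they regard their construction as a new kernel, to be judged by its predictions. This leaves the central question open. How large must $r$ be for nothing to be lost statistically, and can it stay small when the ambient dimension is large? We answer this question for the Mat\'ern family.

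\subsection{Preliminary}
All norms are Euclidean unless marked otherwise, and $B(x,t)$ is a closed ball. A set $S\subset\real^d$ has \emph{doubling dimension} at most $m\ge1$ if every ball of $S$ is covered by $2^m$ balls of half the radius. An $h$-separated subset of a ball of radius $t\ge h$ then has at most $(Ct/h)^m$ points.

We say that a kernel \emph{has smoothness} $\nu>0$ if
\begin{equation}\label{eqn:mix}
k(x,x')=\int_0^\infty e^{-t\|x-x'\|^2}\omega(t)\,dt
\end{equation}
for a positive, continuously differentiable probability density $\omega$ such that
\begin{equation}\label{eqn:omega}
\omega(t)\le Ct^{-1-\nu}\ \ (t>0),\qquad
\omega(t)\ge ct^{-1-\nu}\ \ (t\ge1),\qquad
(\log\omega)'(t)\ge-\frac{C}{1+t}\ \ (t>0).
\end{equation}
The Mat\'ern kernel has $\omega(t)\propto t^{-1-\nu}e^{-1/(4t)}$ and satisfies~\eqref{eqn:omega}. For $\nu=1/2$ it is $e^{-\|x-x'\|}$. A range parameter is absorbed by rescaling the domain.

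Let $X$ be a list of $n$ training points, with repetitions allowed, and write $K=K(X,X)$. We observe $y=f(X)+\text{noise}$, where $f$ is a zero-mean GP with covariance $k$ and the noise is independent $\mathcal{N}(0,\lambda I)$ with $0<\lambda\le1$. The \emph{risk} of a linear predictor $Hy$ is $\risk(H)=\E\|Hy-f(X)\|^2$. The exact predictor $\hat y=K(K+\lambda I)^{-1}y$ has the least risk of all predictors, namely
\[
\risk_*=\sum_{x\in X}\Var(f(x)\mid y)=\lambda\deff,\qquad \deff=\deff(K):=\tr K(K+\lambda I)^{-1}.
\]
Since $k(x,x)=1$, we have $\deff\ge n/(n+\lambda)\ge1/2$.

We write $\kh$ for the hierarchically compositional kernel, and $\Kh$, $\hat y_{\mathrm h}$, $\risk_{\mathrm h}$ for its matrix, predictor, and risk. The data are always generated by the base kernel. The expected error in the log-likelihood is
\[
D=\KL\big(\mathcal{N}(0,K+\lambda I)\,\|\,\mathcal{N}(0,\Kh+\lambda I)\big).
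\]

\subsection{Existing Guarantees for Approximate Kernels}
The first group of guarantees concerns low-rank kernels. Nystr\"om and inducing-point methods preserve the statistical performance once the rank is somewhat larger than $\deff$ \citep{Bach,AM,Burt}. For a Mat\'ern kernel, fixed $\lambda$, and well-spread data of dimension $m$, the quantity $\deff$ has order $n^{m/(m+2\nu)}$. The rank is thus a power of $n$, and the power is largest for rough kernels.

The second group concerns local methods. Minimax rates are known for partitioned kernel ridge regression, with adaptation to intrinsic dimension \citep{HS}, and for nearest-neighbor GPs \citep{AMS}. Posterior contraction rates are known for Vecchia and banded approximations \citep{SZ,KSS}. These results give rates over function classes, rather than a $1+\eps$ comparison with exact regression on each given design.

The third group concerns sparse Cholesky factors. \citet{SSO,SKO} approximate the kernel matrix to high accuracy in nearly linear time, which is a stronger conclusion than ours. Their cost adapts to the intrinsic dimension. Their accuracy theorems, however, are for Green's functions of elliptic boundary value problems, with constants that depend on the ambient dimension and on the homogeneity of the points.

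The last group concerns tree-structured kernels themselves. \citet{CAS} prove that $\kh$ is positive-definite and that one level of composition improves on the Nystr\"om approximation in norm. \citet{CS} develop the kernel for spatial statistics. Closely related are the multi-resolution approximation of \citet{Katzfuss} and the approximation of \citet{BT}, who choose the conditional distributions on a tree by minimizing a Kullback--Leibler divergence. We know of no earlier bound on the prediction risk of $\kh$.

\subsection{Main Results}
Suppose for this summary that $1/\lambda$, $1/\eps$, and the diameter of the domain are polynomial in $n$. We prove the following.
\begin{enumerate}[(a)]
\item If $\nu<1$ and the domain has doubling dimension $m$, then rank $(m\eps^{-1}\log n)^{O(m)}$ gives $\E D\le\eps\deff$ and $\E\risk_{\mathrm h}\le(1+4\eps)\risk_*$ for every $X$, in any ambient dimension. In bounded ambient dimension this holds for all $\nu$ (Theorem~\ref{thm:main}).
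\item On an $m$-dimensional grid, every hierarchical low-rank predictor with risk $(1+\eps)\risk_*$ needs rank $\Omega(\eps^{-(m-1)})$ (Theorem~\ref{thm:grid}).
\item If $\nu\ge1$, or if the kernel is Gaussian, then bounded doubling dimension does not help: rank $\Omega(n)$ can be necessary even for a constant factor (Theorem~\ref{thm:smooth}).
\end{enumerate}
Hence, within the Mat\'ern family, polylogarithmic rank suffices for all data of bounded doubling dimension if and only if $\nu<1$.

The upper bound has two main ingredients. Theorem~\ref{thm:nodes} bounds $D$ by a sum of conditional dependences, one per node, all measured under the base kernel. It holds for any kernel, tree, and landmark points. Lemma~\ref{lem:screen} is a screening estimate whose constants are free of the dimension. The landmark points then play a role like that of the portals in the approximation schemes of \citet{Arora} and \citet{Talwar}.

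\section{Hierarchically Compositional Kernel}\label{sec:kernel}
In this section $k$ is any strictly positive-definite kernel with $k(x,x)=1$.

\subsection{The Kernel as a Process on a Tree}
Consider a rooted tree of finite depth. Each node $i$ has a domain $S_i$, which is partitioned among its children $Ch(i)$, and $X_i$ denotes the training points in $S_i$. Each nonleaf node has a finite set $\ud{X}_i$ of landmark points. We allow nodes with a single child, which affects neither the definition nor the algorithms.

If $x$ and $x'$ lie in the same leaf, then $\kh(x,x')=k(x,x')$. Otherwise, let $p$ be the least common ancestor of their leaves, and abbreviate $K(\ud{X}_i,\ud{X}_j)$ to $K_{ij}$. The definition of \citet{CAS} is
\begin{equation}\label{eqn:kh}
\kh(x,x')=\psi_p(x)K_{pp}^{-1}\psi_p(x')^T,\qquad
\psi_p(x)=k(x,\ud{X}_{j_1})K_{j_1j_1}^{-1}K_{j_1j_2}\cdots K_{j_sj_s}^{-1}K_{j_sp},
\end{equation}
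where $j_1,\dots,j_s,p$ are the successive ancestors of the leaf of $x$.

Put $u_i=f(\ud{X}_i)$, and let $P$ be the joint law of $y$ and the $u_i$. Define a second law $Q$ from the root downward. Draw $u_{\text{root}}$ as under $P$. Given $u_p$, treat the children of $p$ independently: for a nonleaf child $i$ draw $u_i$ from $P(u_i\mid u_p)$, and for a leaf $i$ draw the values on $S_i$ from their conditional law under $P$ given $u_p$. Finally add the noise. Under $Q$, the conditional mean of $f(x)$ given $u_p$ is $\psi_p(x)K_{pp}^{-1}u_p$, and different children of $p$ are conditionally independent. Hence the covariance of $f$ under $Q$ is~\eqref{eqn:kh}.

\subsection{Information Loss at Each Node}
For a sublist $Y$ of $X$ and a finite set $Z$, let
\[
\mathcal{I}(Y|Z)=\tfrac12\log\det\big(I+\lambda^{-1}\Cov(f(Y)\mid f(Z))\big).
\]
This is the entropy of the observations at $Y$ given $f(Z)$, minus the entropy of their noise. It is nonnegative, increasing and subadditive in $Y$, and decreasing in $Z$. Conditioning on $f(Z)$ removes from $K(Y,Y)$ a positive semi-definite matrix of rank at most $|Z|$ and norm at most $n$. Therefore
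\begin{equation}\label{eqn:info}
\mathcal{I}(Y|Z)\le\frac1{2\lambda}\sum_{x\in Y}\Var(f(x)\mid f(Z)),\qquad
\mathcal{I}(Y|\emptyset)\le\mathcal{I}(Y|Z)+\frac{|Z|}2\log\Big(1+\frac n\lambda\Big).
\end{equation}

The long products in~\eqref{eqn:kh} are difficult to control directly. The next result avoids them.

\begin{theorem}\label{thm:nodes}
For any tree and any landmark points,
\[
D\le\sum_{i\ \mathrm{nonleaf}}\Delta_i,\qquad
\Delta_i:=\sum_{e\in Ch(i)}\mathcal{I}(X_e|\ud{X}_i)-\mathcal{I}(X_i|\ud{X}_i\cup\ud{X}_p),
\]
where $p$ is the parent of $i$, and $\ud{X}_p=\emptyset$ if $i$ is the root.
\end{theorem}

\begin{proof}
Let $y_i$ be the observations at $X_i$, and put $D_i=\E_P\KL(P(y_i|u_p)\,\|\,Q(y_i|u_p))$. Then $D_{\text{root}}=D$, and $D_i=0$ at a leaf. At a nonleaf node, adjoining $u_i$ to $y_i$ can only increase the divergence. The law of $u_i$ given $u_p$ is the same under $P$ and $Q$. The chain rule thus gives
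\[
D_i\le\E_P\log\frac{P(y_i|u_i,u_p)}{\prod_{e\in Ch(i)}Q(y_e|u_i)}
=\E_P\log\frac{P(y_i|u_i,u_p)}{\prod_{e\in Ch(i)}P(y_e|u_i)}+\sum_{e\in Ch(i)}D_e .
\]
These densities exist because of the noise. The first term on the right is $\Delta_i$, since the noise entropies cancel. Induction over the tree completes the proof.
\end{proof}

\subsection{From Information Loss to Prediction Error}
Let $\hat y^{(l)}$ and $\hat y^{(l)}_{\mathrm h}$ be the predictions at the $l$th training point that $k$ and $\kh$ make from the other $n-1$ observations.

\begin{proposition}\label{prop:risk}
We have
\[
\risk_{\mathrm h}-\risk_*=\E\|\hat y_{\mathrm h}-\hat y\|^2\le4\lambda D
\qquad\text{and}\qquad
\sum_{l=1}^n\E\big(\hat y^{(l)}_{\mathrm h}-\hat y^{(l)}\big)^2\le(1+1/\lambda)^2\,4\lambda D.
\]
\end{proposition}

\begin{proof}
The equality holds because $\hat y=\E[f(X)\mid y]$. Put $A=K+\lambda I$ and $A_{\mathrm h}=\Kh+\lambda I$, so that $\hat y-\hat y_{\mathrm h}=\lambda(A_{\mathrm h}^{-1}-A^{-1})y$. Choose a basis $w_j$ that is orthonormal for $A$ and orthogonal for $A_{\mathrm h}$, with $w_j^TA_{\mathrm h}w_j=1/\tau_j$. Then
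\[
A_{\mathrm h}^{-1}-A^{-1}=\sum_j(\tau_j-1)w_jw_j^T,\qquad 2D=\sum_j(\tau_j-1-\log\tau_j).
\]
The variables $w_j^Ty$ are independent standard normals. Both matrices dominate $\lambda I$, so $\lambda\|w_j\|^2\le\min(1,1/\tau_j)$. Hence
\[
\E\|\hat y_{\mathrm h}-\hat y\|^2=\lambda^2\sum_j(\tau_j-1)^2\|w_j\|^2\le\lambda\sum_j\frac{(\tau_j-1)^2}{\max(1,\tau_j)}\le4\lambda D,
\]
where the last step uses $\tau-1-\log\tau=\int_1^\tau(t-1)t^{-1}dt$.

For the second claim, recall that $(A^{-1}y)_l=(A^{-1})_{ll}(y_l-\hat y^{(l)})$, and likewise for $A_{\mathrm h}$. So the $l$th entry of $(A_{\mathrm h}^{-1}-A^{-1})y$ equals $(A_{\mathrm h}^{-1})_{ll}(\hat y^{(l)}-\hat y^{(l)}_{\mathrm h})$ plus a multiple of $y_l-\hat y^{(l)}$. The two terms are independent, and $(A_{\mathrm h}^{-1})_{ll}\ge1/(1+\lambda)$. Summing over $l$ and using the first claim finishes the proof.
\end{proof}

\section{Polylogarithmic Rank Suffices}\label{sec:upper}
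From now on $k$ has smoothness $\nu$ and the training points lie in a bounded set $S$. We treat two cases together:
\begin{enumerate}[(A)]
\item $\nu<1$, and $S\subset\real^d$ has doubling dimension at most $m$, with $d$ arbitrary;
\item $\nu$ is arbitrary, and $S\subset\real^m$.
\end{enumerate}
The positive constants $C,c$ may change from line to line. They depend only on $k$ in case (A), and only on $k$ and $m$ in case (B). We fix $\eps\in(0,1)$ and a number $L\ge2$, and we consider all $n$ and $\lambda$ with
\begin{equation}\label{eqn:L}
\max\{n,\ 1/\lambda,\ 1/\eps,\ \operatorname{diam}S\}\le e^L .
\end{equation}

\subsection{Scales of the Base Kernel}
Let $\mu$ be a finitely supported signed measure. Write $\mu(g)=\int g\,d\mu$, let $\|\mu\|_1$ be its total variation, and put $\phi_t(x)=e^{-t\|x\|^2}$. Define
\begin{equation}\label{eqn:Et}
E_t(\mu)=\iint e^{-t\|x-x'\|^2}d\mu\,d\mu=\sum_{l\ge0}\frac{(2t)^l}{l!}\big\|\mu(\phi_t\,x^{\otimes l})\big\|^2,
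\qquad
\en(\mu)=\int_0^\infty E_t(\mu)\,\omega(t)\,dt.
\end{equation}
Then $\en(\mu)=\Var\mu(f)$. Let $\chi_s=s^{-1}\int_s^{2s}\phi_u\,du$. The term $l=0$ of~\eqref{eqn:Et} and the lower bound in~\eqref{eqn:omega} give
\begin{equation}\label{eqn:chi}
\mu(\chi_s)^2\le\frac1s\int_s^{2s}E_u(\mu)\,du\le Cs^\nu\en(\mu)\qquad(s\ge1).
\end{equation}

Let $q=\lfloor\nu\rfloor$. An \emph{$h$-stencil} is a single point in case (A), and a translate of $h\{0,\dots,q\}^m$ in case (B). Interpolation on a stencil means constant or tensor-product polynomial interpolation, respectively. If an $h$-stencil $Z$ lies within distance $Ch$ of $x$, then
\begin{equation}\label{eqn:stencil}
\Var(f(x)\mid f(Z))\le Ch^{2\nu}.
\end{equation}
Indeed, the error $\mu$ of interpolation at $x$ satisfies $E_t(\mu)\le C\min\{1,(th^2)^{q+1}\}$, and integration against $\omega$ gives~\eqref{eqn:stencil}. The bound on $E_t$ is immediate in case (A). In case (B) it follows from $|\hat\mu(\zeta)|\le C\min\{1,(h\|\zeta\|)^{q+1}\}$ and the identity
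\begin{equation}\label{eqn:fourier}
E_t(\mu)=\E|\hat\mu(\zeta)|^2,\qquad \hat\mu(\zeta):=\mu(e^{\mathrm{i}\zeta\cdot x}),\quad\zeta\sim\mathcal{N}(0,2tI).
\end{equation}

\subsection{Partitioning of Domain and Choice of Landmark Points}\label{sec:tree}
Let $h_0=e^{-C_0L}$, let $b$ be an even integer with $b\ge CmL$, and put $h_j=h_0b^j$. The values of $C_0$ and $b$ are fixed in the proof of Theorem~\ref{thm:main}. Let $J\ge3$ be the least integer with $h_J\ge2e^L$, so that $J\le CL$. For $0\le j\le J$ we define nested partitions into \emph{level-$j$ cells}, and $h_j$-separated sets $N_0\supset N_1\supset\dots\supset N_J$.

In case (A), let $N_0$ be a maximal $h_0$-separated subset of $S$, and let $N_j$ be a maximal $h_j$-separated subset of $N_{j-1}$. Let $\pi_0$ map each point of $S$ to a nearest point of $N_0$. For $j\ge1$ and $w\in N_j$, draw independent exponential variables $\xi_{j,w}$ with mean $h_j/\log(2|N_0|)$, conditioned to be less than $h_j$. Define
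\[
\pi_j(x)=\operatorname*{arg\,min}_{w\in N_j}\big(\|\pi_{j-1}(x)-w\|-\xi_{j,w}\big).
\]
The level-$j$ cells are the fibers of $\pi_j$. This combines the exponential shifts of \citet{MPX} with a bottom-up construction of random cubes, as in \citet{HM}.

In case (B), translate $S$ into $[0,e^L]^m$, and draw $\xi$ uniformly from $[0,h_J/2)^m$. The root domain is $[0,h_J)^m-\xi$, which contains $S$. The level-$j$ cells are the half-open cubes of the lattice $h_j\integer^m-\xi$, and $N_j$ consists of the points of this lattice in the root domain.

In both cases, the nonleaf nodes are the cells of levels $3,\dots,J$ in the root domain, and the leaves are single points. For a node $i$ of level $j$ we take
\[
\ud{X}_i=S_i\cap N_{j-3}.
\]
The construction uses neither $X$ nor $\lambda$.

\begin{lemma}\label{lem:tree}
The tree has the following properties.
\begin{enumerate}[(i)]
\item $|\ud{X}_i|\le(Cb^3)^m$ for all nonleaf nodes $i$, and $\log|N_0|\le Cm(L+\log b)$.
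\item $\Var(f(x)\mid f(\ud{X}_i))\le Ch_{j-3}^{2\nu}$ if $i$ has level $j$ and $x\in S_i$.
\item For fixed $z\in S$ and $1\le j<J$, the number $\kappa$ of level-$j$ cells that meet $B(z,h_{j-1})$ satisfies $\E[\kappa\,1_{\kappa>1}]\le CmL/b$.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (B), part (i) is a count of lattice points, and (ii) follows from~\eqref{eqn:stencil}. For (iii), we have $\kappa\le2^m$ and $\Pr(\kappa>1)\le2m/b$, because $\xi$ is uniform modulo $h_j$.

Consider case (A). Since the shifts lie in $[0,h_j)$, we have $\pi_j(w)=w$ for $w\in N_j$, and $\|\pi_j(x)-\pi_{j-1}(x)\|<2h_j$. Hence $\|x-\pi_j(x)\|\le3h_j$. The packing bound gives (i), and also $\log(2|N_0|)\le CmL$. The point $\pi_{j-3}(x)$ lies in the same level-$j$ cell as $x$, so~\eqref{eqn:stencil} gives (ii).

For (iii), call $\|z-w\|-\xi_{j,w}$ the score of $w\in N_j$. If $x\in B(z,h_{j-1})$, then $\pi_{j-1}(x)$ is within $4h_{j-1}$ of $z$. So $\kappa\le\kappa'$, where $\kappa'$ counts the scores within $8h_{j-1}$ of the minimum. An unconditioned exponential variable of rate $\beta$ satisfies $\Pr(\xi\ge t-a)\le e^{\beta a}\Pr(\xi\ge t)$ for all real $t$ and $a\ge0$. Apply this to each $w$ with the other shifts fixed, and sum over $w$. Exactly one score is minimal, so without the conditioning $\E\kappa'\le\exp(8\log(2|N_0|)/b)$. The conditioning event at level $j$ has probability at least $1/2$. Hence $\E[\kappa'-1]\le CmL/b$, and (iii) follows from $\kappa1_{\kappa>1}\le2(\kappa'-1)$.
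\end{proof}

\subsection{Screening}
Screening is the phenomenon that nearby observations make distant ones almost irrelevant \citep{Stein}. We need a version that permits arbitrary additional observations and, in case (A), arbitrary dimension. Its proof is in Appendix~\ref{sec:app}.

\begin{lemma}\label{lem:screen}
Let $f$ be observed exactly on a finite $\ell$-separated set $Z$, and with noise of variance $\lambda$ on a finite list $Y$. Let $\delta\in(0,1)$, and let
\[
M\ge\max\{2,|Y|,|Z|,1/\lambda,1/\ell,1/\delta\},\qquad R\ge C\delta^{-C}\sqrt{\log M}.
\]
Let $z$ be a point. In case (A), assume that $Z$ meets $B(z,3\ell)$. In case (B), assume that $Z$ contains all points in $B(z,R\ell)$ of some translate of $\ell\integer^m$. Let $v$ be the variance of $f(z)$ given all the observations, and let $v_R$ be its variance given those in $B(z,R\ell)$. Then
\[
v_R\le(1+\delta)v+M^{-3}.
\]
\end{lemma}

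\subsection{Resolution of the Data}
Screening does not help near the boundary of a cell. We must bound the loss there in terms of $\deff$, which can be far smaller than $n$. Let $n(x,t)$ be the number of training points in $B(x,t)$. For $x\in X$ define
\[
\rho(x)=\min\{t>0:\ t^{2\nu}n(x,t)\ge\lambda\},\qquad W=\sum_{x\in X}\rho(x)^{2\nu}.
\]
Then $(\lambda/n)^{1/(2\nu)}\le\rho(x)\le1$. This radius and the greedy selection below are adapted from the facility location method of \citet{MP}.

\begin{lemma}\label{lem:res}
We have $W\le CL^\nu\lambda\deff$. Moreover, there is a set $F\subset X$ with $|F|\le CW/\lambda$ such that every $x\in X$ is within $4\rho(x)$ of $F$.
\end{lemma}

\begin{proof}
Translate a given $x\in X$ to the origin, and put $t=\rho(x)/2$ and $s=L/t^2$. Then
\[
\|\chi_s(X)\|^2\le n(x,t)+ne^{-2L}\le2n(x,t)\le2\lambda t^{-2\nu}.
\]
Let $a$ be the optimal weights for predicting $f(x)$ from $y$, regarded also as a measure. The posterior variance is $v=\en(\delta_0-a)+\lambda\|a\|^2$. By~\eqref{eqn:chi},
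\[
1=(\delta_0-a)(\chi_s)+a(\chi_s)\le CL^{\nu/2}t^{-\nu}\sqrt v.
\]
Thus $\rho(x)^{2\nu}\le CL^\nu v$. Summing over $x$ proves the first claim.

Now scan $X$ in order of increasing $\rho$, and add $x$ to $F$ unless $F$ already has a point within $4\rho(x)$. The covering property is clear, and the balls $B(z,\rho(z))$, $z\in F$, are disjoint. Every training point $x$ in such a ball has $\rho(x)>\rho(z)/2$. Otherwise $x$ would have been scanned before $z$, and $F$ would have had a point within $3\rho(z)$ of $z$. So each ball contributes at least $4^{-\nu}\lambda$ to $W$.
\end{proof}

\subsection{Risk Bound}
\begin{theorem}\label{thm:main}
In cases (A) and (B), the parameters of the tree in Section~\ref{sec:tree} can be chosen so that every node has at most
\[
r=(mL/\eps)^{Cm}
\]
landmark points and the following holds. For every list $X$ of $n$ points of $S$ and every $\lambda\le1$ satisfying~\eqref{eqn:L},
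\[
\E D\le\eps\deff\qquad\text{and}\qquad\E\risk_{\mathrm h}\le(1+4\eps)\risk_*,
\]
where the expectations are over the tree.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:nodes} and Proposition~\ref{prop:risk}, it suffices to bound the expectation of $\sum_i\Delta_i$. We do this level by level.

By~\eqref{eqn:info} and Lemma~\ref{lem:tree}(ii), the nodes of level $3$ contribute at most $Cnh_0^{2\nu}/\lambda$. We fix $C_0$ so that this is at most $\eps/4\le\eps\deff/2$.

Fix a level $j\ge4$, and put $\ell=h_{j-3}$ and $N=N_{j-3}$. Below, $e$ ranges over the cells of level $j-1$, and $i(e)$ is the parent of $e$. The landmark points of a level-$j$ node and of its parent all lie in $N$. Monotonicity and subadditivity of $\mathcal{I}$ therefore give
\begin{equation}\label{eqn:level}
\sum_{i\text{ of level }j}\Delta_i\le\sum_e\mathcal{I}(X_e|\ud{X}_{i(e)})-\mathcal{I}(X|N).
\end{equation}

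We divide $X$ into groups, independently of the random shifts. A point with $\rho(x)>\ell$ forms a group by itself and is its own anchor. Every other point $x$ is assigned to some $z\in F$ within distance $4\rho(x)$, and the points assigned to $z$ form a group with anchor $z$. Each group lies within $4\ell$ of its anchor. Let $\kappa_G$ be the number of level-$(j-1)$ cells that meet the ball of radius $h_{j-2}=b\ell$ about the anchor of the group $G$. Call $G$ \emph{cut} if $\kappa_G>1$, and let $X^+$ be the union of the groups that are not cut. The right side of~\eqref{eqn:level} is at most $\Sigma_1+\Sigma_2$, where
\[
\Sigma_1=\sum_e\mathcal{I}(X^+\cap S_e|\ud{X}_{i(e)})-\mathcal{I}(X^+|N),\qquad
\Sigma_2=\sum_{G\text{ cut}}\sum_e\mathcal{I}(G\cap S_e|\ud{X}_{i(e)}).
\]

To bound $\Sigma_1$, order $X^+$ arbitrarily. For $x\in X^+\cap S_e$, let $v(x)$ be the variance of $f(x)$ given $f(N)$ and the earlier observations in $X^+$. Let $v'(x)$ be its variance given $f(\ud{X}_{i(e)})$ and the earlier observations in $X^+\cap S_e$. The chain rule for entropy gives
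\[
\Sigma_1=\frac12\sum_{x\in X^+}\Big[\log\big(1+v'(x)/\lambda\big)-\log\big(1+v(x)/\lambda\big)\Big].
\]
Put $R=b-4$. Since the group of $x$ is not cut, $B(x,R\ell)$ meets no level-$(j-1)$ cell other than $S_e$. Hence every observation in this ball that is used by $v(x)$ is also used by $v'(x)$. Suppose that
\begin{equation}\label{eqn:b}
b-4\ge C\delta^{-C}\sqrt{m(L+\log b)},\qquad\text{where }\delta=c\eps/L^2.
\end{equation}
By Lemma~\ref{lem:tree}(i), Lemma~\ref{lem:screen} then applies with $Z=N$ and some $M\ge n$. It gives $v'(x)\le(1+\delta)v(x)+\delta\lambda/n$. By concavity of the logarithm,
\[
\Sigma_1\le\delta\,\mathcal{I}(X^+|N)+\delta/2\le\delta\,\mathcal{I}(X|\emptyset)+\delta/2\le C\delta L\deff.
\]
The last step applies $\log(1+a)\le\frac{a}{1+a}(1+\log(1+a))$ to the eigenvalues $a\le n/\lambda$ of $K/\lambda$.

To bound $\Sigma_2$, first take a cut group $\{x\}$ with $\rho(x)>\ell$. By Lemma~\ref{lem:tree}(ii) it contributes at most $C\ell^{2\nu}/\lambda\le C\rho(x)^{2\nu}/\lambda$. For any other cut group $G$, place an $h$-stencil at its anchor for each power of two $h$ between $(\lambda/n)^{1/(2\nu)}$ and $2$. The union $Z_G$ of these stencils has at most $CL$ points. By~\eqref{eqn:stencil}, $\Var(f(x)\mid f(Z_G))\le C\rho(x)^{2\nu}$ for $x\in G$. The group meets at most $\kappa_G$ cells, so~\eqref{eqn:info} bounds its contribution by
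\[
\sum_e\mathcal{I}(G\cap S_e|\emptyset)\le CL^2\kappa_G+\frac C\lambda\sum_{x\in G}\rho(x)^{2\nu}.
\]
Lemmas~\ref{lem:tree}(iii) and~\ref{lem:res} now yield
\[
\E\Sigma_2\le\frac{CmL}{b}\Big(L^2|F|+\frac W\lambda\Big)\le\frac{CmL^{3+\nu}}{b}\deff.
\]

There are at most $CL$ levels, so
\[
\E D\le\Big(\frac\eps2+C\delta L^2+\frac{CmL^{4+\nu}}b\Big)\deff.
\]
Take the constant in $\delta$ small enough that the second term is at most $\eps/4$. Then let $b$ be a sufficiently large constant power of $mL/\eps$, rounded up to an even integer. This ensures~\eqref{eqn:b} and makes the third term at most $\eps/4$. Lemma~\ref{lem:tree}(i) gives the bound on $r$.
\end{proof}

The theorem also controls out-of-sample prediction. Draw the $n$ points independently from any distribution on $S$, train on $n-1$ of them, and test on the last. The tree does not depend on the sample, and leaving out an observation cannot decrease a posterior variance. By exchangeability and Proposition~\ref{prop:risk}, the expected squared error for $f$ at the test point is at most $1+4\eps(1+1/\lambda)^2$ times that of exact regression.

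The bound on $\E\|\hat y_{\mathrm h}-\hat y\|^2$ uses only the second moments of $y$. Suppose that $y=g(X)+\text{noise}$ for a fixed $g$ in the reproducing kernel Hilbert space $\mathcal{H}_k$, with centered noise of covariance at most $\sigma^2I$. Since $g(X)g(X)^T\preceq\|g\|_{\mathcal{H}_k}^2K$, we obtain
\[
\E\|\hat y_{\mathrm h}-\hat y\|^2\le4\eps\deff\max\{\lambda\|g\|_{\mathcal{H}_k}^2,\sigma^2\}.
\]

\section{Matrix View and Lower Bounds}\label{sec:lower}
In case (A), even well-separated clusters can interact with nearly full numerical rank. Take orthonormal vectors $e_0,\dots,e_N$, and the points $x_i=(ie_0+e_i)/N$ and $x'_i=x_i+3e_0$ for $1\le i\le N$. They have bounded doubling dimension. For $k=e^{-\|x-x'\|}$, the block $k(x_i,x'_j)$ equals $g((j-i)/N)+\gamma1_{i=j}$. Here $\gamma\asymp N^{-2}$, and $g$ is analytic and bounded in a fixed neighborhood of $[-1,1]$. Polynomial approximation of $g$ shows that all but $O(\log N)$ singular values exceed $\gamma/2$ when $N$ is large. This is why Section~\ref{sec:upper} works with information rather than with far-field expansions.

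We now show the limits of hierarchical structure. A matrix $H\in\real^{n\times n}$ has \emph{hierarchical rank} at most $r$ if there is a binary partitioning tree of the indices, with singleton leaves, such that $H(U,U^c)$ and $H(U^c,U)$ have rank at most $r$ for every node $U$. The tree is arbitrary, and $H$ need not come from a kernel.

This class contains the matrices of rank $r$, the block-diagonal matrices with blocks of size $r$, and the hierarchically semiseparable matrices of rank $r$. It also contains $\Kh$ if landmark sets and leaves have at most $r$ points, since under $Q$ any union of children of $i$ is independent of the rest given $u_i$. Inversion preserves the ranks in question, so it contains the predictor $I-\lambda(\Kh+\lambda I)^{-1}$.

\begin{lemma}\label{lem:pieces}
Let $H$ have hierarchical rank at most $r$, and let $p\le n$ be a positive integer. The indices can be partitioned into at most $2n/p$ sets $V$, each of size at most $2p$, such that
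\[
\risk(H)\ge\lambda\Big(\sum_V\deff(K_{VV})-\frac{4rn}p\Big).
\]
\end{lemma}

\begin{proof}
Repeatedly choose a lowest node that holds at least $p$ remaining indices, and remove these as one set. Any indices left at the end form a last set, which we associate with the root. This gives the stated number and sizes.

The complement of a set $V$ consists of the outside of its node and the maximal previously chosen nodes inside its node. A chosen node plays the latter role at most once. So the ranks $r_V$ of $H(V,V^c)$ sum to at most $4rn/p$.

The prediction $(Hy)_V$ depends on $y_V$ and on $r_V$ further linear functionals of $y$. The covariance of $f(X)_V$ given $y_V$ has trace $\lambda\deff(K_{VV})$ and norm at most $\lambda$. Conditioning on $r_V$ more functionals lowers its trace by at most $\lambda r_V$.
\end{proof}

\subsection{Dependence on the Accuracy}
\begin{theorem}\label{thm:grid}
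Let $k$ be a Mat\'ern kernel, $m\ge2$, $X=\{1,\dots,N\}^m$, and $\lambda=1$. There is $c=c(k,m)>0$ such that, for $1\le r\le cn^{1-1/m}$, every $H$ of hierarchical rank at most $r$ satisfies
\[
\risk(H)\ge\big(1+c\,r^{-1/(m-1)}\big)\risk_*.
\]
\end{theorem}

\begin{proof}
Let $A=K+I$. Since $k$ decays exponentially, $\|A\|\le C$. Apply Lemma~\ref{lem:pieces} with $p\le n/4$. Block inversion gives
\[
(A^{-1})_{VV}-A_{VV}^{-1}=A_{VV}^{-1}A_{VV^c}(A^{-1})_{V^cV^c}A_{V^cV}A_{VV}^{-1},
\]
whose trace is at least $\|A\|^{-3}\|A_{VV^c}\|_F^2$. A subset $V$ of the grid with $|V|\le n/2$ has at least $c|V|^{1-1/m}$ outgoing edges \citep{BL}. Each such edge contributes a positive constant to $\|A_{VV^c}\|_F^2$. Hence
\[
\sum_V\deff(K_{VV})-\deff(K)=\sum_V\tr\big[(A^{-1})_{VV}-A_{VV}^{-1}\big]\ge cnp^{-1/m}.
\]
Take $p=\lceil(Cr)^{m/(m-1)}\rceil$, so that $4rn/p$ is at most half of the right side. Then $\risk(H)-\risk_*\ge cnr^{-1/(m-1)}$, while $\risk_*\le n$.
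\end{proof}

The grid has doubling dimension $O(m)$. So in case (A) the exponent of $1/\eps$ in Theorem~\ref{thm:main} is optimal up to a constant factor.

\subsection{Dependence on the Smoothness}
A smooth process is locally linear. Small displacements of a line into many directions can therefore hide a high-dimensional linear regression, which no tree can decompose.

\begin{theorem}\label{thm:smooth}
Let $k(x,x')=\int e^{-t\|x-x'\|^2}d\Omega(t)$ for a probability measure $\Omega$. Assume that $k$ has smoothness $\nu\ge1$, or that $0<\int t\,d\Omega<\infty$, as for the Gaussian and inverse multiquadric kernels. For every $\Gamma>1$ there are $a,c>0$ with the following property. For all large $n$ there are a number $\lambda\in[n^{-a},1]$ and a set $X$ of $n$ points, of diameter at most $1$ and doubling dimension at most $4$, such that every $H$ of hierarchical rank at most $cn$ has $\risk(H)\ge\Gamma\risk_*$.
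\end{theorem}

\begin{proof}
Put $\gamma=1/(32\Gamma)$. There is $c_0=c_0(\gamma)\in(0,1)$ such that, for large $n$, some unit vectors $z_1,\dots,z_n\in\real^{\lceil\gamma n\rceil}$ have a Gram matrix $G$ with $G_{VV}\succeq I/2$ whenever $|V|\le c_0n$. This is the restricted isometry property of random sign matrices \citep{BDDW}. Let
\[
x_i=h\,(i,z_i),\qquad h=n^{-\alpha},
\]
with a constant $\alpha\ge4$ chosen below. Since $h|i-j|\le\|x_i-x_j\|\le3h|i-j|$, each ball of $X$ is covered by $11$ balls of half the radius.

Put $T=h^{-2}n^{-6}$, $\beta=2\int_{[0,T]}t\,d\Omega$, and $\lambda=\beta h^2$. Then $n^{-2\alpha-1}\le\lambda\le1$ for large $n$. Split $K=K'+K''$ according to $t\le T$ and $t>T$. Both parts are positive semi-definite. Expanding the exponential to first order gives
\begin{equation}\label{eqn:linear}
K'=\lambda G+K_3+K_{\text{err}},\qquad\operatorname{rank}K_3\le3,\qquad\|K_{\text{err}}\|\le21\lambda/n.
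\end{equation}
Here $K_3$ collects the constant, the squared norms, and the product of the first coordinates. The entries of $K_{\text{err}}$ are at most $\frac14\beta T(3nh)^4\le21\lambda/n^2$ in absolute value.

If $|V|\le c_0n$, then~\eqref{eqn:linear} shows that $K_{VV}$ has at least $|V|-3$ eigenvalues that are at least $\lambda/3$. Hence $\deff(K_{VV})\ge(|V|-3)/4$. Lemma~\ref{lem:pieces} with $p=\lfloor c_0n/2\rfloor$ gives $\risk(H)\ge\lambda n/8$ if $c$ is small.

It remains to show that $\deff\le4\gamma n$. Under the covariance $K''$, the increment between consecutive points has variance at most $\eta\lambda$, where
\[
\eta=\frac{18}{\beta}\int_{(T,\infty)}\min(t,h^{-2})\,d\Omega.
\]
If $\int t\,d\Omega<\infty$, which includes $\nu>1$, then $\eta\to0$ as $n\to\infty$. If $\nu=1$, the integral is $O(\log n)$ uniformly in $\alpha$, while $\beta$ is at least a constant times $(\alpha-3)\log n$. In both cases we can choose $\alpha$ so that $\eta\le\gamma/s^2$ for large $n$, where $s=\lceil1/\gamma\rceil$.

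Divide the indices into $\lceil n/s\rceil$ consecutive runs of length at most $s$. Let $\Pi$ be the orthogonal projection whose null space is spanned by the indicators of the runs and the range of $\lambda G+K_3$. This space has dimension at most $2\gamma n+5$. Moreover, $\tr\Pi K'\Pi\le21\lambda$ and $\tr\Pi K''\Pi\le ns^2\eta\lambda\le\gamma n\lambda$. Since $K(K+\lambda I)^{-1}$ is bounded by both $I$ and $K/\lambda$,
\[
\deff\le\dim\ker\Pi+\lambda^{-1}\tr\Pi K\Pi\le3\gamma n+26\le4\gamma n.\qedhere
\]
\end{proof}

\section{Cost Analysis}
In case (A) one may take $S$ to be the set of training inputs, together with any test inputs. We count all of them in $n$. The sets $N_j$ are built by inserting one point at a time, as in the navigating nets of \citet{KL}. Each point of $N_{j-1}$ is linked to a point of $N_j$ within distance $h_j$. The points of $N_{j-1}$ within $4h_{j-1}$ of a query are then linked to points of $N_j$ within $4h_j$ of it. A top-down search therefore costs $b^{O(m)}$ distance evaluations per level. The same search finds the candidates for $\pi_j$. In case (B) the cells and landmark points are explicit.

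At most $CLn$ nodes contain a training point, and repeated points can be merged by averaging their observations. The algorithms of \citet{CAS} and \citet{CS} use $O(r^2)$ kernel evaluations and $O(r^3)$ arithmetic operations per node. Hence, in exact arithmetic, the predictor and the log-likelihood of Theorem~\ref{thm:main} are computed with
\[
nd\,(mL/\eps)^{O(m)}
\]
operations, where $d$ is the ambient dimension and a kernel evaluation costs $O(d)$. In case (A), with fixed $\eps$ and $L=O(\log n)$, this is $n^{1+o(1)}d$ whenever $m=o(\log n/\log\log n)$. For comparison, every set of $n$ points has doubling dimension at most $\log_2n$.

\section{Concluding Remarks}
A hierarchically compositional kernel of polylogarithmic rank can predict almost as well as its base kernel, even when well-separated blocks of the kernel matrix have nearly full rank. In high ambient dimension this is guaranteed by the combination of low intrinsic dimension and a rough base kernel. The lower bounds show that the rank must depend exponentially on the former, and that no choice of tree or factors can dispense with the latter.

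The results have some limitations. The risk comparison is averaged over the GP prior, and the constants are not practical. The proof uses nested landmark points and the partition of Section~\ref{sec:tree}. It does not cover the random projections and independently sampled landmark points recommended by \citet{CAS}, nor their $\ell_1$ Laplace kernel. The example in Theorem~\ref{thm:smooth} has polynomially small noise. Finally, Theorem~\ref{thm:grid} leaves open whether the factor $L$ can be removed, so that the rank would not depend on $n$ at all.

\appendix
\section{Proof of Lemma~\ref{lem:screen}}\label{sec:app}
We taper the optimal weights and then truncate them. The cost of tapering is controlled by the hole-filling device of \citet{Widman}, applied to the scales $t$ in~\eqref{eqn:mix}.

Translate $z$ to the origin. Let $a$ and $a'$ be the optimal weights on $Y$ and $Z$, and put $\mu=\delta_0-a-a'$. Then $v=\en(\mu)+\lambda\|a\|^2\le1$. Let $E_t^+$ denote the series in~\eqref{eqn:Et} without the term $l=0$. Termwise comparison gives
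\begin{equation}\label{eqn:shift}
E_t(\phi_u\mu)\le E_{t+u}(\mu),\qquad E_t^+(\phi_u\mu)\le\frac t{t+u}E_{t+u}(\mu).
\end{equation}
By~\eqref{eqn:omega}, we also have
\begin{equation}\label{eqn:omega.shift}
\omega(t)\le e^{Cu/(1+t)}\omega(t+u).
\end{equation}

We shall prove the following statement, in which $\beta\in(0,1/2]$ is a constant.
\begin{quote}
(T) For $\theta\in(0,1)$ there are a function $\chi$ with $\chi(0)=1$ and $0\le\chi\le\phi_{\theta^3/\ell^2}$, and a measure $\eta$ on $Z\cap B(0,C\ell/\theta)$, such that $\en(\chi\mu-\eta)\le\en(\mu)+C\theta^{2\beta}v$. In case (B) this assumes $R\ge C/\theta$.
\end{quote}

First we deduce the lemma. Take $\theta=c\delta^{1/(2\beta)}$. By (T), the weights $\chi a$ and $\chi a'+\eta$ have mean squared error at most $(1+\delta)v$. For $t\ge M^2\log(2M)$, the matrix $(e^{-t\|x-x'\|^2})_{x,x'\in Z}$ is at least $I/2$ by diagonal dominance. Hence $K(Z,Z)\succeq M^{-C}I$. Since $\|a\|_1\le\sqrt{|Y|/\lambda}\le M$ and $\en(a')^{1/2}\le2+M$, we get $\|a\|_1+\|a'\|_1\le M^C$. Deleting the tapered weights outside $B(0,R\ell)$ therefore changes the root mean squared error by at most $M^Ce^{-\theta^3R^2}$. For $R$ as in the lemma this is at most $M^{-3}/4$, and so $v_R\le(1+\delta)v+M^{-3}$.

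We now prove (T). If $\ell>\theta$, take $s=\theta^3/\ell^2<\theta$, $\chi=\phi_s$, and $\eta=0$. Then~\eqref{eqn:shift} and~\eqref{eqn:omega.shift} give $\en(\chi\mu)\le e^{C\theta}\en(\mu)$, as required.

Assume $\ell\le\theta$, and let $s$ range over $[\theta^2/\ell^2,1/\ell^2]$, so that $s\ge1$. Put $\alpha=\min(\nu,1)/2$, $\sigma=\chi_s\mu$, and
\[
T(s)=\int_0^sE_t(\mu)\omega(t)\,dt,\qquad
U(s)=\int_s^\infty\Big(\frac st\Big)^\alpha E_t(\mu)\omega(t)\,dt,\qquad
\bar E=\frac1s\int_s^{3s}E_t(\mu)\,dt.
\]
By~\eqref{eqn:omega}, $\bar E\le Cs^\nu U(s)$.

\paragraph{Correcting the low moments.}
We construct a measure $\eta$ on $Z\cap B(0,C/\sqrt s)$ such that
\begin{equation}\label{eqn:eta}
\|\eta\|_1^2\le C\bar E\qquad\text{and}\qquad E_t(\sigma-\eta)\le C(t/s)^{q+1}\bar E\quad(0<t\le s).
\end{equation}

In case (A), we have $q=0$. Take $\eta=\sigma(1)\delta_{z'}$ with $z'\in Z\cap B(0,3\ell)$. By~\eqref{eqn:chi}, $\sigma(1)^2\le\bar E$. By~\eqref{eqn:Et},
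\[
E_t(\sigma-\sigma(1)\delta_0)=\big(\sigma(\phi_t)-\sigma(1)\big)^2+E_t^+(\sigma).
\]
For $t\le s$, convexity and~\eqref{eqn:shift} give $E_t^+(\sigma)\le(t/s)\bar E$. Moreover,
\[
\sigma(\phi_t)-\sigma(1)=\frac1s\Big(\int_{2s}^{2s+t}-\int_s^{s+t}\Big)\mu(\phi_u)\,du.
\]
The square of this is at most $2(t/s)\bar E$, by the Cauchy--Schwarz inequality and $\mu(\phi_u)^2\le E_u(\mu)$. Finally, $E_t(\delta_0-\delta_{z'})\le18t\ell^2\le18t/s$. This proves~\eqref{eqn:eta} with absolute constants.

In case (B), rescale space so that $s=1$ and $\ell\le1$, which leaves~\eqref{eqn:eta} unchanged. Expand $e^{\mathrm{i}\zeta\cdot x}$ in its power series and apply the Cauchy--Schwarz inequality with~\eqref{eqn:Et}. For all $\zeta\in\mathbb{C}^m$ this gives
\[
|\mu(\phi_ue^{\mathrm{i}\zeta\cdot x})|^2\le E_u(\mu)e^{\|\zeta\|^2/(2u)},\qquad\text{and hence}\qquad|\hat\sigma(\zeta)|^2\le\bar Ee^{\|\zeta\|^2/2}.
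\]
By Cauchy's estimates, the moments of $\sigma$ of order at most $mq$ are bounded by $C\bar E^{1/2}$. The set $Z$ contains an $h$-stencil with $1\le h\le2$ within distance $C$ of the origin. Let $\eta(g)$ be the integral against $\sigma$ of the interpolant of $g$ on this stencil. Then $\|\eta\|_1^2\le C\bar E$, and $\sigma-\eta$ annihilates the polynomials of degree at most $q$. Thus the entire function $\hat\sigma-\hat\eta$ vanishes to order $q+1$ at the origin, and
\[
|\hat\sigma(\zeta)-\hat\eta(\zeta)|^2\le C\bar E\,\|\zeta\|^{2q+2}e^{\|\zeta\|^2/2}\qquad(\zeta\in\real^m).
\]
By~\eqref{eqn:fourier}, this proves~\eqref{eqn:eta} for $t\le1/4$. For $1/4<t\le1$, use $E_t(\sigma)\le\bar E$, which follows from~\eqref{eqn:shift}.

\paragraph{Comparing energies.}
We return to the original scale. Since $q+1>\nu$, the bounds~\eqref{eqn:eta} and~\eqref{eqn:omega} give
\[
\int_0^sE_t(\sigma-\eta)\omega(t)\,dt\le Cs^{-\nu}\bar E\le CU(s).
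\]
For $t\ge s$ we use
\[
E_t(\sigma-\eta)\le\big(1+(s/t)^\alpha\big)E_t(\sigma)+\big(1+(t/s)^\alpha\big)\|\eta\|_1^2.
\]
Since $\alpha<\nu$, the second term integrates against $\omega$ to at most $Cs^{-\nu}\bar E\le CU(s)$. For the first term, \eqref{eqn:shift} gives $E_t(\sigma)\le s^{-1}\int_s^{2s}E_{t+u}(\mu)\,du$. For $t\ge s$ and $u\le2s$, \eqref{eqn:omega.shift} gives
\[
\big(1+(s/t)^\alpha\big)\omega(t)\le\Big(1+C\Big(\frac s{t+u}\Big)^\alpha\Big)\omega(t+u).
\]
So the first term integrates to at most $\en(\mu)-T(s)+CU(s)$. Altogether, for a constant $C_1$,
\begin{equation}\label{eqn:compare}
\en(\sigma-\eta)\le\en(\mu)-T(s)+C_1U(s).
\end{equation}

\paragraph{Filling the hole.}
The measure $\sigma-\eta$ is the error of an admissible predictor, whose noise term $\lambda\|\chi_sa\|^2$ is at most $\lambda\|a\|^2$. Optimality of $\mu$ thus forces $\en(\sigma-\eta)\ge\en(\mu)$. By~\eqref{eqn:compare}, $T(s)\le C_1U(s)$ throughout the range of $s$. The function $\Phi=T+U$ is at most $v$, and
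\[
s\Phi'(s)=\alpha U(s)\ge\beta\Phi(s),\qquad\beta:=\frac{\alpha}{1+C_1}.
\]
Hence $\Phi(\theta^2/\ell^2)\le\theta^{2\beta}\Phi(1/\ell^2)\le\theta^{2\beta}v$. Inserting this in~\eqref{eqn:compare} at $s=\theta^2/\ell^2$ proves (T) with $\chi=\chi_s$. \qed

\end{document}
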